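\documentclass[11pt]{amsart}

\usepackage{amssymb,amsmath,enumerate}
\usepackage{hyperref}
\allowdisplaybreaks

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\xP{{\mathbb P}}
\def\indic{{\bf 1}}
\def\eps{\varepsilon}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{dfntn}[thrm]{Definition}

\begin{document}

\title[The price of infinite variance]{The Price of Infinite Variance in High-dimensional Regression under Coordinatewise Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The error bound of Gautier and Tsybakov (2013) for the Self-tuned Dantzig estimator assumes that the product of the error with each regressor is symmetric, and it involves a second moment of the errors. For conditionally symmetric errors, robust methods need no moment at all. We show that under the coordinatewise assumption no estimator can dispense with the second moment. Our examples have i.i.d.\ observations, independent centered two-valued regressors, and a parameter with known support of large size $s$. If all but a small fixed fraction of the errors are bounded by one, then $\exp(c\sqrt s)$ observations are needed to bring the Euclidean error below a constant. The loss sets in when this fraction is of order $\sqrt{(\log s)/s}$. If the errors have a moment of order $a<2$ and $n$ exceeds a power of $s$, the $\ell_1$ error is at least $s^{3/4+1/(2a)}/\sqrt n$ up to logarithms, instead of $s/\sqrt n$. For $p$ bounded, subgaussian and non-degenerate regressors and $n\ge Cs^2\log(2p)$, a non-convex estimator that knows the noise scale shows that the order $\sqrt s$ of the exponent, the order of the critical fraction and the power of $s$ are all optimal.
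\end{abstract}

\maketitle

\section{Introduction}\label{s1}

Suppose that we observe i.i.d.\ pairs $(y_i,x_i)\in\R\times\R^p$ satisfying
\begin{equation}\label{model}
y_i=x_i^T\beta^*+u_i,\qquad i=1,\dots,n,
\end{equation}
where the unknown vector $\beta^*$ has at most $s$ non-zero entries and $p$ may exceed $n$. The error $u_i$ may depend on $x_i=(x_{1i},\dots,x_{pi})^T$. It is centered in the sense that each of the $p$ products $x_{ki}u_i$ has a symmetric distribution. We call this {\em coordinatewise symmetry}.

This assumption is well suited to pivotal estimation, because it gives distribution-free bounds for the self-normalized scores through the inequality of Efron (1969). Building on Gautier and Tsybakov (2011), Gautier and Tsybakov (2013) use it to analyze the Self-tuned Dantzig estimator, a variant of the selector of Cand\`es and Tao (2007) that is computed by a linear program without knowledge of the noise level. For nearly orthogonal designs, their Theorem~5.1 bounds the $\ell_1$ error by
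\begin{equation}\label{GT}
C s\sqrt{\frac{Q^*\log (2p)}{n}},
\end{equation}
where $Q^*$ is a high-probability bound on $\max_k n^{-1}\sum_i x_{ki}^2u_i^2$. With bounded regressors, $Q^*$ is controlled by the second moment of the errors.

One may suspect that this moment is an artifact of the method, since symmetry usually makes moments unnecessary. For well-behaved designs and errors that are symmetric conditionally on the regressors, the least absolute deviation and Huber estimators attain the Gaussian rate with a quantile of $|u_i|$ in place of the standard deviation, see Wang (2013), d'Orsi, Novikov and Steurer (2021) and d'Orsi et al.\ (2021). Novikov, Steurer and Tiegel (2023) obtain results of the same kind for the location of symmetric product and elliptical laws. The known lower bounds for infinite variance rest on asymmetric errors with mean zero. For these, a moment of order $a\in(1,2)$ gives the slow rate $n^{-(1-1/a)}$, see Devroye et al.\ (2016), Sun, Zhou and Fan (2020) and, for recent results on regression, Tajdini et al.\ (2026). Neither line of work covers coordinatewise symmetry, and we know of no earlier result that separates it from conditional symmetry.

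In this paper, we show that the two notions are exponentially far apart. Let $\xP(|u_i|>1)\le\eps$ and set $h=\eps\sqrt{s\log(1/\eps)}$. We take $s$ large and let the relevant regressors be independent centered variables with values $-1$ and $2$. For $C\sqrt{(\log s)/s}\le\eps\le1/2$, we prove that the minimax $\ell_1$ error under coordinatewise symmetry is at least
$$
c\sqrt{\eps s}\,\min\big(1,\ e^{ch}/\sqrt n\big).
$$
Thus, for fixed $\eps$, the error does not start to decrease before $n$ reaches $\exp(c\sqrt s)$. Under conditional symmetry, with the same design, a small fixed $\eps$ and $n\ge Cs^2\log(2p)$, it is $O(s\sqrt{\log(2p)/n})$. If instead $\E|u_i|^a\le1$ with $0<a<2$, and $n$ exceeds a power of $s$, the factor $s$ in \eqref{GT} must be replaced by $s^{3/4+1/(2a)}$, up to logarithms. So no moment of order less than two can take the place of $Q^*$.

We complement these results by upper bounds for bounded, subgaussian and non-degenerate designs, valid for $n\ge Cs^2\log(2p)$ and $\eps$ below an absolute constant. They have the same power of $s$ and, up to a constant factor, the same exponent $h$. They also show that \eqref{GT} can be improved to a limited extent: a fraction $c\sqrt{(\log s)/s}$ of arbitrarily large errors does no harm. The estimator that we use for this purpose is neither pivotal nor defined by a convex program.

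\section{Notation}\label{s2}

We write $(Y,X,U)$ for a generic copy of $(y_i,x_i,u_i)$, and $X_1,\dots,X_p$ for the coordinates of $X$. For $v\in\R^p$, $|v|_q$ is the $\ell_q$ norm and $|v|_0$ is the number of non-zero entries. We abbreviate $\E[V\indic_{\mathcal E}]$ to $\E[V;\mathcal E]$. The Hellinger distance is given by $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The letters $c,C$ stand for positive absolute constants that may change at each occurrence, and $c_a,C_a$ may depend on $a$. Constants with numerical subscripts are absolute and fixed. Throughout, $1\le s\le p$ and
$$
h(\eps)\triangleq\eps\sqrt{s\log(1/\eps)},\qquad 0<\eps\le 1/2.
$$
We consider two assumptions.
\begin{enumerate}
\item[(S)] The variable $X_kU$ is symmetric for every $k=1,\dots,p$.
\item[(D)] $|X|_\infty\le2$ and, for all $v\in\R^p$,
$$\E(X^Tv)^2\ge|v|_2^2,\qquad \E\exp(X^Tv)\le\exp(2|v|_2^2).$$
\end{enumerate}
Under (D), for $q\in\{1,2\}$, $\eps\le1/2$ and any event $\mathcal E$ with $\xP(\mathcal E)\le2\eps$,
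\begin{equation}\label{subg}
\xP(|X^Tv|>t|v|_2)\le2e^{-t^2/8},\qquad
\E\big[|X^Tv|^q;\mathcal E\big]\le C\eps\log^{q/2}(1/\eps)\,|v|_2^q .
\end{equation}
The second bound follows from the first by splitting at $t=4\sqrt{\log(1/\eps)}$.

The {\em skewed design} is the law of $X$ with independent coordinates such that
$$
\xP(X_k=2)=1/3,\quad \xP(X_k=-1)=2/3\qquad\text{for }k\le s,
$$
and $X_k$ is uniform on $\{-1,1\}$ for $k>s$. It satisfies (D) by Hoeffding's lemma.

A {\em model} consists of a vector $\beta^*$ with $|\beta^*|_0\le s$ and a law of $(X,U)$ satisfying (S) and (D). We denote by $\mathcal A_\eps$ the class of models with $\xP(|U|>1)\le\eps$, and by $\mathcal M_a$ the class of models with $\E|U|^a\le1$. In the subclasses $\mathcal A_\eps^\circ$ and $\mathcal M_a^\circ$, the design is the skewed one and $\beta^*$ is supported in $\{1,\dots,s\}$. The minimax error on a class $\mathcal P$ is
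$$
R_n(\mathcal P)\triangleq\inf\Big\{t>0:\ \sup_{\mathcal P}\xP\big(|\widetilde\beta-\beta^*|_1>t\big)\le\tfrac14\ \text{ for some estimator }\widetilde\beta\Big\}.
$$

\section{The Construction}\label{s3}

In this section $X$ follows the skewed design, and
$$
Z\triangleq\frac{X_1+\dots+X_s}{\sqrt{2s}},\qquad \tau\triangleq\sqrt{2/s}.
$$
Then $\E Z=0$, $\E Z^2=1$ and $|Z|/\tau\le s$. By exchangeability, $\E[X_k|Z]=\tau Z$ for $k\le s$, that is,
\begin{equation}\label{cond}
\xP(X_k=2\,|\,Z)=\frac{1+\tau Z}{3},\qquad \xP(X_k=-1\,|\,Z)=\frac{2-\tau Z}{3}.
\end{equation}

We look for a law of $(X,Y)$ under which $Y$ is an admissible error and $Y-\theta Z$ is very nearly one. The shift by $\theta Z$ makes the errors of size $2^j$ asymmetric. In the product $X_kU$, this asymmetry is seen at size $2^j$ if $X_k=-1$ and at size $2^{j+1}$ if $X_k=2$. The second contribution can be cancelled exactly by errors of size $2^{j+1}$ that have probability only $O(1/\sqrt s)$. We repeat this until the asymmetry is carried by errors so large that a negligible change of their law removes it.

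For the cancellation to be exact, the asymmetry created by a shift must be exactly linear in the shift. The first lemma achieves this with a density of exponential type. Its first assertion is a pointwise form of Bernstein's classical inequality for such functions.

\begin{lmm}\label{kernel}
There exist an absolute constant $A\ge1$ and a smooth, positive, even probability density $\rho$ on $\R$ such that
\begin{equation}\label{bern}
\rho(z)\le A(1+|z|)^{-4},\qquad |\rho^{(k)}(z)|\le A^k\rho(z),\qquad z\in\R,\ k\ge1.
\end{equation}
For any such density and any $|b|\le1/A$, the following holds.
\begin{enumerate}[(i)]
\item There is an even density $f_b$ such that the odd part of $f_b(\cdot+b)$ equals $b\rho'$. Both $f_b$ and $f_b(\cdot+b)$ are bounded by $4\rho$.
\item The function $\rho+b\rho'$ is a density bounded by $2\rho$ and, for all $t\in\R$,
$$H\big(\rho,(\rho+b\rho')(\cdot-t)\big)\le A(|b|+|t|).$$
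\end{enumerate}
\end{lmm}

\noindent{\bf Proof.} Let $f(z)=(\sin z/z)^4$, and let $\rho$ be the density proportional to $f(z-\pi/2)+f(z)+f(z+\pi/2)$. It is entire, and $|\rho(\zeta)|\le Ce^{4|{\rm Im}\,\zeta|}(1+|\zeta|)^{-4}$ for complex $\zeta$. Since $\max(\sin^2z,\cos^2z)\ge1/2$, we also have $\rho(z)\ge c(1+|z|)^{-4}$ for real $z$. Cauchy's estimate on the circle $|\zeta-z|=k$ gives
$$
|\rho^{(k)}(z)|\le C\,\frac{k!}{k^k}\,e^{4k}(1+k)^4(1+|z|)^{-4},
$$
and \eqref{bern} follows.

(i) Write $z/\sinh z=\sum_{k\ge0}e_kz^{2k}$. Here $e_0=1$ and, for $k\ge1$, $|e_k|=2\pi^{-2k}\sum_{l\ge1}(-1)^{l-1}l^{-2k}\le2\pi^{-2k}$. Set
$$
f_b=\sum_{k\ge0}e_kb^{2k}\rho^{(2k)}.
$$
By \eqref{bern}, $|f_b-\rho|\le 2(Ab)^2\rho/(\pi^2-1)\le\rho/4$. The derivatives of $\rho$ integrate to zero, so $f_b$ is an even density. By Taylor expansion, the odd part of $f_b(\cdot+b)$ is
$$
\frac{f_b(z+b)-f_b(z-b)}{2}=\sum_{k,l\ge0}\frac{e_k\,b^{2k+2l+1}}{(2l+1)!}\rho^{(2k+2l+1)}(z)=b\rho'(z).
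$$
The double series converges absolutely by \eqref{bern}, and the last equality is the identity $(z/\sinh z)\sinh z=z$ between power series. Finally, $|(\log\rho)'|\le A$ yields $f_b(z+b)\le\frac54e\rho(z)\le4\rho(z)$.

(ii) The first claim follows from $|b\rho'|\le\rho$ and $\int\rho'=0$. Since $|\sqrt{1+v}-1|\le|v|$ for $v\ge-1$, we have $H(\rho,\rho+b\rho')\le A|b|$. Also, $H(\rho,\rho(\cdot-t))\le|t|\,\|(\sqrt\rho)'\|_{L^2}\le A|t|/2$. The triangle inequality completes the proof. \hfill$\square$\vspace{0.3cm}

The second lemma specifies the probability $\pi_j(Z)$ of an error of size $2^j$. Put
$$G_-(z)=z(2-\tau z),\qquad G_+(z)=z(1+\tau z).$$

\begin{lmm}\label{levels}
There are absolute constants $C_0\ge1$ and $c_0>0$ with the following property. Let $C_0/\sqrt s\le\eps\le1/2$, and let $N$ be an integer with $0\le N\le c_0h(\eps)$. Then there exist functions $\pi_0,\dots,\pi_N\ge0$ on $\R$, with sum at most $1$ and vanishing for $|z|>3\sqrt{\log(1/\eps)}$, such that $\E\pi_0(Z)\ge1-\eps$ and, with $q_j\triangleq\E[\pi_j(Z)G_+(Z)]$,
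\begin{equation}\label{rec}
\E[\pi_0(Z)G_-(Z)]=0,\qquad \E[\pi_j(Z)G_-(Z)]=2q_{j-1},\quad j=1,\dots,N.
\end{equation}
Moreover, $0\le q_N\le3\tau$.
\end{lmm}

\noindent{\bf Proof.} Let $\delta=\eps/8$, and let $t<t'$ be the points that a standard normal variable exceeds with probabilities $2\delta$ and $\delta$. The usual Gaussian tail bounds give
$$
\max\big(1,c\sqrt{\log(1/\eps)}\big)\le t<t'\le\sqrt{2\log(1/\delta)}\le3\sqrt{\log(1/\eps)}.
$$
If $C_0\ge8$, then $\delta\ge1/\sqrt s$, and so $(\tau t')^2\le2(\log s)/s\le1$. By the Berry--Esseen theorem, the probability that $Z$ falls in an interval differs from its Gaussian value by at most $C_1/\sqrt s$. Hence, for $C_0$ large enough, $\xP(|Z|\le t)\ge1-\eps$, and $Z$ falls in each of $I=(t,t']$ and $-I$ with probability at least $\delta/2$. Since $G_-\ge t$ on $I$ and $G_-\le-t$ on $-I$,
\begin{equation}\label{capacity}
\E[G_-(Z);Z\in I]\ge t\delta/2,\qquad \E[G_-(Z);Z\in-I]\le-t\delta/2.
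\end{equation}
Furthermore,
$$
\big|\E[Z;|Z|\le t]\big|=\Big|\int_0^t\big\{\xP(v<Z\le t)-\xP(-t\le Z<-v)\big\}dv\Big|\le\frac{2C_1t}{\sqrt s}.
$$
Thus $|\E[G_-(Z);|Z|\le t]|\le4C_1t/\sqrt s+\tau\le t\delta/4$, again for $C_0$ large enough. By \eqref{capacity}, the first equation in \eqref{rec} holds for $\pi_0=\indic_{[-t,t]}+\omega_0\indic_{\pm I}$ with a suitable sign and some $\omega_0\in[0,1/2]$. Since $G_+(z)=G_-(z)/2+3\tau z^2/2$, we get $0\le q_0\le3\tau/2$.

For $j\ge1$, define recursively
$$\pi_j=\omega_j\indic_I,\qquad \omega_j=\frac{2q_{j-1}}{\E[G_-(Z);Z\in I]}.$$
Then \eqref{rec} holds. On $I$ we have $0<2G_+\le(1+3\tau t')G_-$, so that $0\le q_j\le(1+3\tau t')q_{j-1}$. Choose $c_0$ so small that $c_0h(\eps)\le t\delta/(24\tau)$. Then
$$
(1+3\tau t')^N\le\exp(\delta tt'/8)\le\exp\big(\delta\log(1/\delta)/4\big)\le2.
$$
Consequently $q_j\le3\tau$ and $\omega_j\le12\tau/(t\delta)$ for $1\le j\le N$. This gives $\omega_1+\dots+\omega_N\le1/2$, and therefore $\sum_j\pi_j\le1$. \hfill$\square$\vspace{0.3cm}

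Both of our lower bounds will follow from the next proposition.

\begin{prpstn}\label{two}
Let $\eps$ and $N$ be as in Lemma~\ref{levels}. Let $M\ge1$, let $m_1,\dots,m_M>0$ have sum $m\le\eps$, and let
\begin{equation}\label{theta}
0<\theta\le\frac1{6A}\min\Big(\frac1{\sqrt{\log(1/\eps)}},\ \frac{2^N\min_im_i}{\sqrt s}\Big).
\end{equation}
There exist two models with the skewed design and with parameters $\beta^{(0)}=0$ and $\beta^{(1)}_k=\theta(2s)^{-1/2}\indic_{\{k\le s\}}$, such that in both of them, for all $v>0$ and $0<a\le2$,
\begin{equation}\label{tails}
\xP(|U|>v)\le2\eps+\frac C{v^3},\qquad
\E|U|^a\le C\Big(1+\eps2^{aN}+\sum_{i=1}^Mm_i2^{a(N+i)}\Big).
\end{equation}
The Hellinger distance $H$ between the two laws of $(X,Y)$ satisfies
\begin{equation}\label{hell}
H^2\le\frac{C\theta^2}{4^N}\Big(\eps\log(1/\eps)+\sum_{i=1}^{M-1}\frac1{s\,m_i4^i}+\frac1{m_M4^M}\Big).
\end{equation}
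If $nH^2\le1/16$, then every estimator has $\ell_1$ error greater than $\theta\sqrt s/3$ with probability at least $3/8$ in one of the two models.
\end{prpstn}

\noindent{\bf Proof.} {\it Definition of the models.} In both models we draw, given $X$, an unobserved label $\ell\in\{0,\dots,N+M\}\cup\{*\}$. It equals $j\le N$ with probability $(1-m)\pi_j(Z)$, it equals $N+i$ with probability $m_i$, and it equals $*$ otherwise. Set $\mu=(1-m)\theta q_N\in[0,3\theta\tau]$ and
$$
b_j=\theta Z\ \ (j\le N),\qquad b_{N+i}=\frac{\mu}{m_i}\ \ (1\le i<M),\qquad b_{N+M}=\frac{2\mu}{3m_M}\Big(1-\frac Z\tau\Big).
$$
On $\{\ell=j\}$ with $j\le N$ we have $|b_j|\le3\theta\sqrt{\log(1/\eps)}$. Also, $|b_{N+i}|\le6\theta\sqrt s/m_i$ for $1\le i\le M$. By \eqref{theta}, the number $b=2^{-j}b_j$ therefore satisfies $|b|\le1/A$ on $\{\ell=j\}$, for every $j$. Given $X$ and $\ell=j$, let $2^{-j}U$ have the following density:
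$$
\begin{array}{l|cc}
 & \text{model }0 & \text{model }1\\ \hline
j\le N & f_b & f_b(\cdot+b)\\
j>N & \rho & \rho+b\rho'
\end{array}
$$
Given $X$ and $\ell=*$, let $2^{-N}U$ have density $\rho$ in both models. All these densities are bounded by $4\rho$, and $\xP(\ell\ne0)\le2\eps$. Together with \eqref{bern}, this proves \eqref{tails}.

{\it Assumption} (S). In model $0$, the error is conditionally symmetric. Consider model $1$. For $k>s$, $X_k$ is a random sign independent of $U$, so $X_kU$ is symmetric. Let $k\le s$. We must show that $\E\varphi(X_kU)=0$ for every bounded odd Borel function $\varphi$. Put $\Lambda_j=2^{-j}\int\varphi(2^jz)\rho'(z)dz$. Given $X$ and $\ell=j$, the density of $2^{-j}U$ has odd part $2^{-j}b_j\rho'$. Hence
$$
\E[\varphi(U)\,|\,X,\ell=j]=b_j\Lambda_j,\qquad \E[\varphi(2U)\,|\,X,\ell=j]=2b_j\Lambda_{j+1},
$$
and both expectations vanish for $\ell=*$. The conditional law of $(\ell,U)$ given $X$ depends only on $Z$. So \eqref{cond} yields
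\begin{equation}\label{tele}
3\,\E\varphi(X_kU)=\E\big[(1+\tau Z)\varphi(2U)-(2-\tau Z)\varphi(U)\big]
=\sum_{j=0}^{N+M}\big(2\gamma_j^+\Lambda_{j+1}-\gamma_j^-\Lambda_j\big),
\end{equation}
where $\gamma_j^+=\E[b_j(1+\tau Z);\ell=j]$ and $\gamma_j^-=\E[b_j(2-\tau Z);\ell=j]$. By \eqref{rec},
$$\gamma_0^-=0,\qquad \gamma_j^-=2\gamma_{j-1}^+\quad(1\le j\le N),\qquad\gamma_N^+=\mu.$$
For $N<j<N+M$ we have $\gamma_j^-=2\mu$ and $\gamma_j^+=\mu$, because $\E Z=0$. Finally,
\begin{align*}
\gamma_{N+M}^-&=\tfrac23\mu\,\E[(1-Z/\tau)(2-\tau Z)]=2\mu,\\
\gamma_{N+M}^+&=\tfrac23\mu\,\E[(1-Z/\tau)(1+\tau Z)]=0.
\end{align*}
Thus the sum in \eqref{tele} telescopes to zero.

{\it Distance between the models.} The law of $(X,\ell)$ is the same in both models, so $H^2$ is at most the expected squared distance between the conditional laws of $Y$ given $(X,\ell)$. We have $Y=U$ in model $0$ and $Y=\theta Z+U$ in model $1$. If $\ell=j\le N$, then $2^{-j}Y$ has density $f_b$ in both models, and the distance is zero. For the other labels we apply Lemma~\ref{kernel}(ii), with $b=0$ when $\ell=*$. This gives
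$$
H^2\le\frac{2A^2}{4^N}\Big(\theta^2\,\E[Z^2;\ell\ne0]+\sum_{i=1}^M4^{-i}m_i\,\E b_{N+i}^2\Big).
$$
By \eqref{subg}, $\E[Z^2;\ell\ne0]\le C\eps\log(1/\eps)$. For $i<M$ we have $m_ib_{N+i}^2\le18\theta^2/(sm_i)$, while
$$m_M\E b_{N+M}^2=\frac{4\mu^2(1+\tau^{-2})}{9m_M}\le\frac{12\theta^2}{m_M}.$$
This proves \eqref{hell}.

The last assertion is Le Cam's two-point argument, cf.\ Tsybakov (2009), Chapter~2. The total variation distance between the laws of the two samples is at most $\sqrt n H\le1/4$, and the closed $\ell_1$ balls of radius $\theta\sqrt s/3$ around $\beta^{(0)}$ and $\beta^{(1)}$ are disjoint because $|\beta^{(1)}|_1=\theta\sqrt{s/2}$. \hfill$\square$

\section{The Estimator and its Sensitivity}\label{s4}

We now return to an arbitrary model. Suppose that $\xP(|U|>\sigma)\le\eps$ for known $\sigma>0$ and $0<\eps\le\eps_0$, where $\eps_0\le1/4000$ is a small absolute constant.

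Under (S), a Huber score $X_k\psi(U)$ need not be centered, whereas $\psi(X_kU)$ is symmetric for every odd $\psi$. Truncating each product is a familiar device for heavy tails, see, e.g., Fan, Wang and Zhu (2021). The difficulty here is that an observation then receives different weights in different coordinates. We keep these weights close to each other by letting $\psi'$ decay slowly on the logarithmic scale. With a large absolute constant $C_2$, set
$$
L_0=34\,\sigma\sqrt{\log(1/\eps)},\qquad\lambda=C_2h(\eps),\qquad L=L_0e^{\lambda}.
$$
Let $g(z)=1$ for $|z|\le L_0$, $g(z)=\lambda^{-1}\log(L/|z|)$ for $L_0<|z|\le L$, and $g(z)=0$ for $|z|>L$. The function $\psi(z)=\int_0^zg$ is odd and $1$-Lipschitz, and $|\psi(z)|\le\min(|z|,L)$. Define
$$
F_n(\beta)=\Big(\frac1n\sum_{i=1}^n\psi\big(x_{ki}(y_i-x_i^T\beta)\big)\Big)_{k=1}^p,\qquad F(\beta)=\E F_n(\beta).
$$

\begin{dfntn}\label{est}
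Let $\widehat{\mathcal B}$ be the set of all $\beta$ with $|\beta|_0\le s$ such that $|y_i-x_i^T\beta|>\sigma$ for at most $2\eps_0n$ indices $i$. We denote by $\widehat\beta$ a measurable minimizer of $|F_n(\beta)|_\infty$ on $\widehat{\mathcal B}$, and we set $\widehat\beta=0$ if there is no minimizer.
\end{dfntn}

By (S), $F(\beta^*)=0$. The next lemma is a nonlinear analog of a lower bound on the $\ell_2$ sensitivity of Gautier and Tsybakov (2011, 2013).

\begin{lmm}\label{sens}
If $\eps_0$ is small enough and $C_2$ is large enough, then for all $\Delta$ with $|\Delta|_0\le2s$ and $|\Delta|_2\le4\sigma$,
$$
|F(\beta^*+\Delta)|_\infty\ge\frac{|\Delta|_2}{2\sqrt{2s}}.
$$
\end{lmm}

\noindent{\bf Proof.} Set $W=X^T\Delta$ and $V_t=U-tW$. Since $F(\beta^*)=0$,
\begin{equation}\label{mono}
-\Delta^TF(\beta^*+\Delta)=\int_0^1\E\Big[W\sum_{k=1}^p\Delta_kX_k\,g(X_kV_t)\Big]dt.
\end{equation}
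Let $\mathcal E=\{|U|+|W|>L_0/2\}$. On $\mathcal E$, either $|U|>\sigma$ or $|W|>16\sigma\sqrt{\log(1/\eps)}$. So \eqref{subg} gives $\xP(\mathcal E)\le\eps+2\eps^2\le2\eps$. Outside $\mathcal E$, the expression in brackets in \eqref{mono} equals $W^2$. Since $g$ is a $\lambda^{-1}$-Lipschitz function of $\log|z|$,
$$
|X_k|\,|g(X_kV_t)-g(2V_t)|\le\lambda^{-1}|X_k|\log(2/|X_k|)\le\lambda^{-1}.
$$
Hence the expression in brackets is always at least $W^2g(2V_t)-|W||\Delta|_1/\lambda$, where the first term is non-negative. Using (D), \eqref{subg} and $|\Delta|_1\le\sqrt{2s}|\Delta|_2$, we find
\begin{align*}
-\Delta^TF(\beta^*+\Delta)&\ge\E W^2-\E[W^2;\mathcal E]-\lambda^{-1}|\Delta|_1\E[|W|;\mathcal E]\\
&\ge|\Delta|_2^2\big(1-C\eps\log(1/\eps)-Ch(\eps)/\lambda\big)\ge|\Delta|_2^2/2.
\end{align*}
The left-hand side is at most $\sqrt{2s}\,|\Delta|_2|F(\beta^*+\Delta)|_\infty$. \hfill$\square$\vspace{0.3cm}

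We deduce a bound of the type \eqref{GT} in which the errors are truncated at $L$.

\begin{prpstn}\label{upper}
Let $0<\alpha<1$, $r=\sqrt{2\log(4p/\alpha)/n}$ and $n\ge Cs^2\log(4p/\alpha)$. In any model with $\xP(|U|>\sigma)\le\eps\le\eps_0$ we have, with probability at least $1-\alpha$,
$$
|\widehat\beta-\beta^*|_2\le23\,r\sqrt{s\widehat Q_L}+4\sigma2^{-n},\qquad\text{where }\ \widehat Q_L\triangleq\frac1n\sum_{i=1}^n\min(u_i^2,L^2).
$$
\end{prpstn}

\noindent{\bf Proof.} {\it Localization.} We use a small-ball argument, as in Koltchinskii and Mendelson (2015). For $|v|_2=1$, \eqref{subg} gives $\E(X^Tv)^4\le256$. By the Paley--Zygmund inequality, $\xP(|X^Tv|\ge1/2)\ge9/4096\ge8\eps_0$. The sets $\{x:|x^Tv|\ge1/2\}$ with $|v|_0\le2s$ form a class of Vapnik--Chervonenkis dimension at most $Cs\log(2p)$. By the Vapnik--Chervonenkis and Hoeffding inequalities, the following holds with probability at least $1-\alpha/4$: the vector $\beta^*$ belongs to $\widehat{\mathcal B}$, and for each $2s$-sparse unit vector $v$ at least $5\eps_0n$ indices satisfy $|x_i^Tv|\ge1/2$.

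On this event, for every $\beta\in\widehat{\mathcal B}$ there is an index $i$ such that
$$|u_i|\le\sigma,\qquad|y_i-x_i^T\beta|\le\sigma,\qquad|x_i^T(\beta-\beta^*)|\ge|\beta-\beta^*|_2/2.$$
Hence $|\beta-\beta^*|_2\le4\sigma$. In particular, the closed set $\widehat{\mathcal B}$ is compact and non-empty, and the minimum in Definition~\ref{est} is attained.

{\it Increments.} For $T>0$, let
$$
\xi_k(T)=\sup_{|\Delta|_1\le T}\big|\big(F_n(\beta^*+\Delta)-F_n(\beta^*)-F(\beta^*+\Delta)\big)_k\big|.
$$
The summand $\psi(x_{ki}(u_i-x_i^T\Delta))-\psi(x_{ki}u_i)$ is a $2$-Lipschitz function of $x_i^T\Delta$ that vanishes at zero, and it is bounded by $4T$. Let $\eta_i$ be independent random signs. Symmetrization and the contraction principle (Ledoux and Talagrand (1991), Theorem~4.12) give
$$
\E\xi_k(T)\le8T\,\E\Big|\frac1n\sum_{i=1}^n\eta_ix_i\Big|_\infty\le16Tr\le\frac T{32s}.
$$
By the bounded differences inequality, $\xP(\xi_k(T)>T/(16s))\le\exp(-2^{-15}n/s^2)$. We apply this to all $k$ and to $T_j=4\sigma\sqrt{2s}\,2^{-j}$, $j=0,\dots,n-1$. Since $pn\le p^3(n/s^2)$, the condition on $n$ ensures that, with probability at least $1-\alpha/4$, $\xi_k(T_j)\le T_j/(16s)$ for all $k$ and $j$.

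Let $\Delta$ be $2s$-sparse with $4\sigma2^{-n}<|\Delta|_2\le4\sigma$. There is a $j$ with $|\Delta|_1\le T_j\le2\sqrt{2s}|\Delta|_2$. On the above event, Lemma~\ref{sens} then yields
\begin{equation}\label{empsens}
|F_n(\beta^*+\Delta)-F_n(\beta^*)|_\infty\ge\frac{|\Delta|_2}{2\sqrt{2s}}-\frac{T_j}{16s}\ge\frac{|\Delta|_2}{4\sqrt{2s}}.
\end{equation}

{\it The score at $\beta^*$.} Here we follow Gautier and Tsybakov (2013). For independent symmetric variables $\zeta_i$ and $t>0$, Efron (1969) gives $\xP(|\sum_i\zeta_i|>t(\sum_i\zeta_i^2)^{1/2})\le2e^{-t^2/2}$. Take $\zeta_i=\psi(x_{ki}u_i)$ and $t=r\sqrt n$, and note that $|\zeta_i|\le2\min(|u_i|,L)$. A union bound over $k$ shows that $|F_n(\beta^*)|_\infty\le2r\widehat Q_L^{1/2}$ with probability at least $1-\alpha/2$.

On the intersection of the three events, $|F_n(\widehat\beta)|_\infty\le|F_n(\beta^*)|_\infty$, and so $|F_n(\widehat\beta)-F_n(\beta^*)|_\infty\le4r\widehat Q_L^{1/2}$. Either $|\widehat\beta-\beta^*|_2\le4\sigma2^{-n}$, or \eqref{empsens} applies to $\Delta=\widehat\beta-\beta^*$. The result follows because $16\sqrt2\le23$. \hfill$\square$

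\section{Bounds on the minimax error}\label{s5}

We first treat errors without any moment.

\begin{thrm}\label{t1}
There are absolute constants $c,C>0$ such that the following holds for all $p\ge s$.
\begin{enumerate}[(i)]
\item If $s\ge C$ and $C\sqrt{(\log s)/s}\le\eps\le1/2$, then for every $n\ge1$,
$$
R_n(\mathcal A_\eps)\ge R_n(\mathcal A_\eps^\circ)\ge c\sqrt{\eps s}\,\min\Big(1,\ \frac{e^{c\,h(\eps)}}{\sqrt n}\Big).
$$
\item If $0<\eps\le\eps_0$ and $n\ge Cs^2\log(2p)$, then
$$
R_n(\mathcal A_\eps)\le C\Big(1+\sqrt{\eps\log(1/\eps)}\;e^{C\,h(\eps)}\Big)\,s\sqrt{\frac{\log(2p)}n}.
$$
\end{enumerate}
\end{thrm}

\noindent{\bf Proof.} (i) Write $h=h(\eps)$. We apply Proposition~\ref{two} with $\eps/4$ in place of $\eps$ and with
$$N=\lfloor c_0h(\eps/4)\rfloor,\qquad M=1,\qquad m_1=\eps/4.$$
Since $h(\eps/4)\ge h/4$, we have $2^N\ge e^{2c_2h}/2$ for $c_2=c_0(\log2)/8$. If $\eps\le s^{-1/4}$, then $h\ge(C/2)\log s$, where $C$ is the constant in the statement. Otherwise, $h\ge s^{1/4}\sqrt{\log2}$. For $C$ large enough we therefore have $e^{c_2h}\ge s$ and $\eps/4\ge C_0/\sqrt s$. It follows that
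$$
2^N\ge se^{c_2h}/2,\qquad 2^Nm_1/\sqrt s\ge1/2.
$$
Choose
$$
\theta=\frac{c_3}{\sqrt{\log(4/\eps)}}\min\Big(1,\ \frac{e^{c_2h}}{\sqrt n}\Big).
$$
For $c_3$ small enough, \eqref{theta} holds, and \eqref{hell} gives
$$nH^2\le\frac{Cn\theta^2}{\eps4^N}\le Cn\theta^2e^{-2c_2h}\le\frac1{16}.$$
By \eqref{tails}, $\xP(|U|>v)\le\eps$ in both models for $v=C\eps^{-1/3}$. Dividing $U$ and the parameters by $v$, we obtain two models in $\mathcal A_\eps^\circ$ at the same Hellinger distance. Hence $R_n(\mathcal A_\eps^\circ)\ge\theta\sqrt s/(3v)$. It remains to note that $\eps^{1/3}/\sqrt{\log(4/\eps)}\ge c\sqrt\eps$.

(ii) Apply Proposition~\ref{upper} with $\alpha=1/8$, Markov's inequality for $\widehat Q_L$, and the bound $|\widehat\beta-\beta^*|_0\le2s$. With probability at least $3/4$,
\begin{equation}\label{l1}
|\widehat\beta-\beta^*|_1\le Cs\sqrt{\frac{\log(2p)}n\,\E\min(U^2,L^2)}+C\sigma\sqrt s\,2^{-n}.
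\end{equation}
On $\mathcal A_\eps$ we take $\sigma=1$. Then $\E\min(U^2,L^2)\le1+\eps L^2$ with $L=34\sqrt{\log(1/\eps)}\,e^{C_2h}$, and the result follows. \hfill$\square$\vspace{0.3cm}

Under a moment assumption the loss is polynomial, and we can find its exact exponent.

\begin{thrm}\label{t2}
Let $0<a<2$ and
$$\nu\triangleq\frac34+\frac1{2a}>1.$$
There are constants $c_a,C_a>0$ such that, for all $p\ge s\ge C_a$,
\begin{align}
R_n(\mathcal M_a)\ge R_n(\mathcal M_a^\circ)&\ge\frac{c_a}{\sqrt n}\Big(\frac s{\log s}\Big)^{\nu}&&\text{if }n\ge s^{C_a},\label{mlow}\\
R_n(\mathcal M_a)&\le C_a(s\log s)^\nu\sqrt{\frac{\log(2p)}n}&&\text{if }n\ge C_as^2\log(2p).\label{mup}
\end{align}
\end{thrm}

\noindent{\bf Proof.} To prove \eqref{mlow}, we apply Proposition~\ref{two} with
$$
\eps=\frac2{ac_0}\sqrt{\frac{\log s}s},\qquad N=\Big\lfloor\frac{\log_2(1/\eps)}a\Big\rfloor,\qquad m_i=\eps\,2^{-(1+a/2)i},
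$$
and with the smallest integer $M$ such that $2^{(1-a/2)M}\ge s$. Clearly $\sum_im_i\le\eps$. For $s\ge C_a$ we have $C_0/\sqrt s\le\eps\le s^{-1/4}\le1/2$, and hence $N\le(\log s)/a\le c_0h(\eps)$.

Since $\eps2^{aN}\le1$, \eqref{tails} gives
$$\E|U|^a\le C\Big(2+\sum_{i\ge1}2^{-(1-a/2)i}\Big)\le C_a.$$
Since $m_i4^i=\eps2^{(1-a/2)i}$, $2^N\ge\eps^{-1/a}/2$ and $s\eps^2\ge1$, \eqref{hell} gives
$$
H^2\le C_a\theta^2\eps^{2/a}\Big(\eps\log(1/\eps)+\frac1{s\eps}\Big)\le C_a\theta^2\eps^{1+2/a}\log s.
$$
Thus $nH^2\le1/16$ for $\theta=c_a\eps^{-1/2-1/a}(n\log s)^{-1/2}$. Both $\eps$ and $m_M$ are bounded from below by powers of $s$ that depend only on $a$. So this $\theta$ satisfies \eqref{theta} when $n\ge s^{C_a}$. After division by a constant depending on $a$, the two models belong to $\mathcal M_a^\circ$. Hence $R_n(\mathcal M_a^\circ)\ge c_a\theta\sqrt s$, which is \eqref{mlow}.

To prove \eqref{mup}, we use \eqref{l1} with $\eps=(s\log s)^{-1/2}\le\eps_0$ and $\sigma=\eps^{-1/a}$. By Markov's inequality, $\xP(|U|>\sigma)\le\eps$ on $\mathcal M_a$. Now $h(\eps)\le1$, so that $L\le C\sigma\sqrt{\log s}$ and
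$$
\sqrt{\E\min(U^2,L^2)}\le L^{1-a/2}\le C(s\log s)^{\nu-1}\sqrt{\log s}.
$$
Finally, $\sigma\sqrt s\,2^{-n}\le(s\log s)^\nu/\sqrt n$. \hfill$\square$\vspace{0.3cm}

{\it Discussion of Theorems~\ref{t1} and~\ref{t2}.}
\begin{enumerate}
\item The skewed design is a favorable one for the Self-tuned Dantzig estimator. The matrix $\E XX^T$ is diagonal with entries $1$ and $2$. For $n\ge Cs^2\log(2p)$, the empirical Gram matrix is entrywise within $1/(6s)$ of it with high probability. In the notation of Gautier and Tsybakov (2013), with ${\bf D}$ the identity, this gives $\kappa_{1,0}^{(1)}(s)\ge1/(2s)$. Their theorem then yields $R_n(\mathcal M_2^\circ)\le Cs\sqrt{\log(2p)/n}$. By \eqref{mlow}, no estimator satisfies such a bound on $\mathcal M_a^\circ$ for any $a<2$, as one sees by taking $p$ polynomial in $s$. For example, the factor $s$ becomes $s^{5/4}$, up to logarithms, when only the first moment is bounded. On the other hand, the rate in $n$ remains $n^{-1/2}$ for every $a>0$, which is not the case for errors that merely have mean zero.

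\item Theorem~\ref{t1} determines the fraction of large errors that can be left out of $Q^*$. The function $h$ is increasing. If $\eps\le c\sqrt{(\log s)/s}$ with $c$ small, then $h(\eps)\le c\log s+1$ and $\eps\log(1/\eps)\le Cs^{-1/4}$. Part (ii) then gives the usual rate $s\sqrt{\log(2p)/n}$. Conversely, fix any $B>1$. If $\eps\le1/2$ exceeds a large enough multiple of $\sqrt{(\log s)/s}$ and $s$ is large, then $e^{ch(\eps)}\ge s^B$. Part (i) then gives $R_n(\mathcal A_\eps^\circ)\ge cs^B/\sqrt n$ for all $n\ge s^{2B}$.

\item Both theorems remain valid, with the same proofs, if the loss $|\Delta|_1$ is replaced by $\sqrt s|\Delta|_2$, where $\Delta=\widetilde\beta-\beta^*$. They therefore also cover the prediction error $\Delta^T\E[XX^T]\Delta$, which lies between $|\Delta|_2^2$ and $4|\Delta|_2^2$ under (D). In particular, for fixed $\eps\le\eps_0$ and large $s$, the number of observations needed to reach a small fixed Euclidean or prediction error on $\mathcal A_\eps$ lies between $\exp(c\sqrt s)$ and $\exp(C\sqrt s)\log(2p)$. Here the constants depend on $\eps$ and on the target error.

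\item The loss requires both a failure of conditional symmetry and some asymmetry of the design. For $n\ge Cs^2\log(2p)$, the minimax error is $O(s\sqrt{\log(2p)/n})$ on each of the following two subclasses of $\mathcal A_{\eps_0}$. In both cases we take $\sigma=1$ and $\eps=\eps_0$.

First, let $U$ be symmetric given $X$. Replace $\psi(x_{ki}z)$ in $F_n$ by $x_{ki}\chi(z)$, where $\chi$ clips at $\pm L_0/2$. The bracket in \eqref{mono} becomes $W^2\chi'(V_t)\ge W^2\indic_{\mathcal E^c}$, and the proof of Proposition~\ref{upper} applies with $L=L_0$. This recovers the known behavior of Huber's score.

Second, let the law of $X$ be invariant under a sign change of any single coordinate. Take $\lambda=1$. Then
$$
\qquad\Big|\sum_k\Delta_kX_k\{g(X_kV_t)-g(2V_t)\}\Big|\le\int_0^2\Big|\sum_k\Delta_kX_k\indic_{\{|X_k|\le v\}}\Big|\frac{dv}v.
$$
The summands on the right are orthogonal, so the integral has $L^2$ norm at most $2|\Delta|_2$. In the proof of Lemma~\ref{sens}, the term $\lambda^{-1}|\Delta|_1\E[|W|;\mathcal E]$ can thus be replaced by $2|\Delta|_2\E[W^2;\mathcal E]^{1/2}$, which is at most $|\Delta|_2^2/4$ for small $\eps_0$. Proposition~\ref{upper} then holds with $L=eL_0$.

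\item By contrast, it does not help to assume in addition that the vector $X$ and the error $U$ are each symmetric. Multiplying $(X,U)$ by one independent random sign in Proposition~\ref{two} enforces this. It preserves (S), (D) and \eqref{tails}, and it does not increase $H$.

\item The two constants in the exponents of Theorem~\ref{t1} are different, and our lower bounds do not track the factor $\log p$. The estimator of Section~\ref{s4} uses $s$, $\sigma$ and $\eps$, and it requires a search over supports. We do not know whether a pivotal linear program attains the same upper bounds. The lower bounds hold for all estimators, including those that know the support, the design distribution and the noise scale.
\end{enumerate}

\end{document}
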